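# Optimal Approximation Rates of Input Convex Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rate at which input convex neural networks (ICNNs) approximate convex functions. In every dimension $d\ge2$, ReLU ICNNs need $\Theta(\varepsilon^{-d/2})$ neurons, and as many weights, to approximate all convex Lipschitz functions within $\varepsilon$. A plain maximum of tangent planes is therefore optimal. Arbitrary convex nondecreasing activations, chosen separately for each neuron and each target, save at most a logarithmic factor. Whatever the width, the depth must be $\Omega(\varepsilon^{-(d-1)/2})$. These bounds already hold for smooth, strongly convex targets. For such targets we also construct ReLU networks without sign constraints that are exactly convex and have only $\Theta(\varepsilon^{-d/4})$ weights.

## 1 Introduction

Many tasks in machine learning ask for a function that is both flexible and convex. Examples include potentials in optimal transport, cost models in control and regularizers for inverse problems. Convexity makes the learned gradient monotone and the downstream optimization tractable, so it is usually built into the model.

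The standard model is the input convex neural network (ICNN; Amos et al., 2017), which has nonnegative hidden weights and convex nondecreasing activations. It has been used for control (Chen et al., 2019), optimal transport (Makkuva et al., 2020) and normalizing flows (Huang et al., 2021). Chen et al. (2019) proved universality by showing that a chain of ReLU units computes a maximum of affine functions, and Huang et al. (2021) extended this to softplus. Classical polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975) then gives accuracy $\varepsilon$ with $\mathcal O(\varepsilon^{-d/2})$ neurons. Chen et al. (2019) also observed that an ICNN can have exponentially more affine pieces than neurons, which leaves room for a better rate.

For unconstrained networks, better rates are well established. Bit extraction (Bartlett et al., 1998) doubles the classical exponent (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Siegel, 2023; Nagler, 2026). In particular, $\mathcal O(\varepsilon^{-d/4})$ weights suffice for functions with bounded second derivatives. With a specially designed activation, a fixed number of neurons gives any accuracy (Maiorov and Pinkus, 1999). These constructions do not preserve convexity.

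Several works have identified limitations of ICNNs, but they do not determine the approximation rate. Gagneux et al. (2025) exhibited convex ReLU networks that are not ICNNs of the same architecture. Hertrich and Loho (2024) derived size bounds for high-dimensional combinatorial problems from extension complexity. Hundrieser et al. (2026) showed that adding maxout gates reduces the cost of approximating quadratics exponentially. Closest to our work, Valerdi (2024) and Bakaev et al. (2025) proved depth bounds for *exact* representation using polytopes that are indecomposable under Minkowski addition. In particular, Bakaev et al. found functions with ReLU networks of size $\mathcal O(k^2)$ that no depth-$k$ ICNN computes. For approximation in fixed dimension $d\ge 2$ with unrestricted depth, the best lower bound on the number of weights known to us is $\Omega(\varepsilon^{-d/4})$. It comes from the VC dimension and holds for all ReLU networks. We know of no lower bound that allows arbitrary activations.

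Here we close the gap between $\varepsilon^{-d/4}$ and $\varepsilon^{-d/2}$. The larger order is the correct one for ICNNs, and the loss is caused by the architecture rather than by convexity.

### 1.1 Our main contributions

- We prove that ReLU ICNNs need $\Omega(\varepsilon^{-d/2})$ neurons, for any depth, connectivity and weight magnitudes (Theorem 4). This is sharp. With arbitrary activations the bound loses only a factor $\log(1/\varepsilon)$.

- We prove that ICNNs of unlimited width and with arbitrary activations need depth $\Omega(\varepsilon^{-(d-1)/2})$ (Theorem 5). Hence no fixed depth is universal. At accuracy inverse polynomial in $d$, depth exponential in $d$ is needed even for the maximum of $d+1$ small one-hidden-layer ICNNs (Corollary 6).

- We construct ReLU networks with $\mathcal O(\varepsilon^{-d/4})$ weights that approximate smooth, strongly convex functions and are exactly convex on the domain (Theorem 2). On this class, the ICNN constraint squares the optimal number of weights (Theorem 7).

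### 1.2 Organization

Section 2 defines the networks, the function classes and the hard targets. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 combines them. The appendices contain the proofs.

## 2 Preliminaries

**Notations.** Throughout, $d\ge2$. We write $|x|$ for the Euclidean norm, $\mathbb B_\rho$ for the closed ball of radius $\rho$ about the origin, and $t_+=\max\{t,0\}$. The set of subgradients of $\varphi$ at $x$ is $\partial\varphi(x)$, and $\log$ is the natural logarithm. A function *$\varepsilon$-approximates* $f$ if it differs from $f$ by at most $\varepsilon$ on $\mathbb B_1$.

We fix unit vectors $v_0,\dots,v_d\in\mathbb R^d$ with $v_i\cdot v_j=-1/d$ for $i\ne j$. They sum to zero, and $\sqrt2\le|v_i-v_j|\le\sqrt3$ for $i\ne j$. Their convex hull $\Delta$ is a regular simplex containing $\mathbb B_{1/d}$.

### 2.1 Input convex neural networks

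An ICNN with $U$ neurons is a function $\Phi:\mathbb R^d\to\mathbb R$ of the form
$$
g_u=\ell_u+\sum_{k<u}c_{uk}z_k,\qquad z_u=\sigma_u\circ g_u\quad(1\le u\le U),\qquad \Phi=\ell+\sum_{k=1}^Uc_kz_k. \tag{1}
$$
Here $\ell_u$ and $\ell$ are affine, $c_{uk},c_k\ge0$, and each $\sigma_u:\mathbb R\to\mathbb R$ is convex and nondecreasing. All the functions $g_u,z_u,\Phi$ are convex.

The *weights* are the nonzero coefficients in (1), including those of the affine maps. The *depth* is the largest number of neurons on a path of nonzero weights. A *ReLU ICNN* has $\sigma_u(t)=t_+$ for all $u$. A *ReLU network* is defined like a ReLU ICNN, but without the sign constraints.

**Remark.** The model permits all skip connections. It contains the networks of Amos et al. (2017) with ReLU, leaky ReLU, softplus or ELU activations. It also permits learned activations, as in input convex Kolmogorov–Arnold networks (Deschatre and Warin, 2025). It has no gate for the maximum of two nonaffine functions.

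### 2.2 Target functions

**Definition (Convex classes).** Let $\mathcal C$ be the class of functions that are convex and 1-Lipschitz on $\mathbb B_1$. For $0<\mu\le1/2$, let
$$
\mathcal S_\mu=\{f\in C^2(\mathbb R^d):\ f(0)=0,\ \nabla f(0)=0,\ \mu I\preceq\nabla^2f\preceq I\}.
$$
Then $\mathcal S_\mu\subset\mathcal C$.

Our lower bounds use two explicit targets. Put $T(t)=\max_{s\in32\mathbb Z}(st-s^2/2)$ and
$$
F(x)=\max_{0\le i\le d}\Big\{\sum_{k=1}^dT(x_k+v_{ik})-v_i\cdot x\Big\}. \tag{2}
$$
With $\varepsilon_0=1/(2400d^4)$, $\tau=\varepsilon_0/(16d)$ and $\xi\sim\mathcal N(0,I)$, its smooth version is
$$
H(x)=\mathbb E F(x+\tau\xi)-\tfrac12d\tau^2+\tfrac12\varepsilon_0|x|^2 .
$$
For $0<\varepsilon\le(10d)^{-16}$ we set
$$
n=(10d)^{-8}\varepsilon^{-1/2}\ge1,\qquad R=(10d)^3n. \tag{3}
$$
The first target is $F_\varepsilon(x)=(\varepsilon/\varepsilon_0)F(Rx)$. The second, $H_\varepsilon$, is $(\varepsilon/\varepsilon_0)H(Rx)$ minus its tangent plane at the origin.

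## 3 Approximation

We first record the known upper bound. It combines approximation by tangent planes (see Balázs et al., 2015) with the construction of Chen et al. (2019).

**Proposition 1.** *Let $0<\varepsilon\le1$. Every $f\in\mathcal C$ is $\varepsilon$-approximated by a ReLU ICNN with at most $(9/\varepsilon)^{d/2}$ neurons and $(d+2)(9/\varepsilon)^{d/2}$ weights.*

Appendix A.1 recalls the short proof. The same order holds for softplus and ELU, for which $\sigma(st)/s\to t_+$ uniformly as $s\to\infty$.

If the sign constraints are dropped, convexity can be kept with far fewer weights.

**Theorem 2.** *Fix $d$ and $0<\mu\le1/2$, and let $0<\varepsilon<1$. Every $f\in\mathcal S_\mu$ is $\varepsilon$-approximated by a ReLU network that has $\mathcal O(\varepsilon^{-d/4})$ weights and is convex on $[-1,1]^d$. This order is optimal as $\varepsilon\to0$, even without the convexity requirement.*

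We prove this in Appendix A.2.

**Remark.** The storage scheme and the optimality argument follow Bartlett et al. (1998) and Yarotsky (2017, 2018). The additional step is to make the locally decoded data reproduce one global maximum of affine functions exactly.

## 4 Size and Depth

We begin with the properties of the two targets.

**Lemma 3.** *We have $F_\varepsilon\in\mathcal C$, and $H_\varepsilon\in\mathcal S_\mu$ for every $\mu\le(10d)^{-10}$. On $\mathbb B_1$, the function $F_\varepsilon$ is the maximum of $d+1$ depth-one ReLU ICNNs with $\mathcal O(dR)$ neurons each. It is also computed there by a ReLU network with $\mathcal O(d^2\log R)$ weights. The implied constants are absolute.*

The proof is in Appendix D. Although both targets are simple, they are as hard for ICNNs as any function in $\mathcal C$, up to constants.

**Theorem 4.** *Let $0<\varepsilon\le(10d)^{-16}$ and let $n$ be as in (3). If an ICNN with $U$ neurons $\varepsilon$-approximates $F_\varepsilon$ or $H_\varepsilon$, then*
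$$
U\ge\frac{n^d}{d(d+1)\log(1/\varepsilon)} .
$$
*If it is a ReLU ICNN, then $U\ge n^d/(d+1)$.*

**Theorem 5.** *Under the same assumptions, the depth $L$ of the ICNN satisfies*
$$
L\ge(10d)^{-21}n^{d-1},
$$
*regardless of its activations and its number of neurons.*

Both theorems are proved in Appendix C. The function $F$ has a simplex-shaped corner at every point of a lattice. We detect such a corner by the sign of a linear functional of $2d+3$ function values. By linearity, a nonnegative sum has a corner only where one of its terms does. A ReLU creates at most $d+1$ new corners, however complicated its input is.

**Remark.** The functional is a quantitative form of the indecomposability of the simplex. Shephard (1964) used indecomposability to rule out approximation by Minkowski sums, and Valerdi (2024) and Bakaev et al. (2025) applied it to exact representation by networks. Our argument tolerates an error per corner that does not shrink with the number of corners. This is what gives the sharp exponent.

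Taking $n=2$ in Lemma 3 and Theorem 5 yields a separation in high dimension.

**Corollary 6.** *For each $d\ge2$ there is a function in $\mathcal C$ that is a maximum of $d+1$ depth-one ReLU ICNNs with $\mathcal O(d^4)$ neurons each, and is computed by a ReLU network with $\mathcal O(d^2\log d)$ weights. Every ICNN that approximates it within $\frac14(10d)^{-16}$ has depth at least $(10d)^{-21}2^{d-1}$.*

By (2), the epigraph of this function has an extended formulation of polynomial size. The corollary therefore cannot be obtained from extension complexity.

## 5 Optimal Rates

For a class $\mathcal F$, consider the least resources that suffice to $\varepsilon$-approximate every member. The architecture may depend on the target.

- $U_{\rm ReLU}$ and $W_{\rm ReLU}$ count the neurons and weights of ReLU ICNNs.
- $U_{\rm any}$ and $L_{\rm any}$ count the neurons and depth of ICNNs with arbitrary activations.
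- $W_{\rm cvx}$ counts the weights of ReLU networks that are convex on $\mathbb B_1$.

**Theorem 7 (Main result).** *Fix $d\ge2$ and $0<\mu\le(10d)^{-10}$, and let $\mathcal S_\mu\subseteq\mathcal F\subseteq\mathcal C$. As $\varepsilon\to0$,*
$$
U_{\rm ReLU}\asymp W_{\rm ReLU}\asymp\varepsilon^{-d/2},
$$
$$
\frac{\varepsilon^{-d/2}}{\log(1/\varepsilon)}\lesssim U_{\rm any}\lesssim\varepsilon^{-d/2},\qquad
\varepsilon^{-(d-1)/2}\lesssim L_{\rm any}\lesssim\varepsilon^{-d/2}.
$$
*For $\mathcal F=\mathcal S_\mu$ we also have $W_{\rm cvx}\asymp\varepsilon^{-d/4}$.*

This follows from Proposition 1, Lemma 3 and Theorems 2, 4 and 5. The lower bound passes from neurons to weights because a neuron without outgoing weights can be deleted.

## 6 Conclusion and Future Work

We have shown that the worst-case error of ReLU ICNNs with $U$ neurons has order $U^{-2/d}$. Dense connections, large weights and learned activations do not improve the exponent, and width cannot replace depth.

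Three questions remain open. Our bound for general activations is sharp only up to a logarithm. The optimal depth exponent lies between $(d-1)/2$ and $d/2$, and we have not determined it. Finally, Theorem 2 uses smoothness and strong convexity, and we have not extended it to all of $\mathcal C$.

## Appendix A. Approximation Error

### A.1 Proof of Proposition 1

For each interior point $x$ of $\mathbb B_1$ choose $p_x\in\partial f(x)$, so that $|p_x|\le1$. The points $x+p_x$ lie in $\mathbb B_2$. By comparing volumes, a maximal $2\sqrt\varepsilon$-separated subset has $K\le(1+2/\sqrt\varepsilon)^d\le(9/\varepsilon)^{d/2}$ elements. For each $x$, some selected $y$ satisfies
$$
0\le f(x)-f(y)-p_y\cdot(x-y)\le(p_x-p_y)\cdot(x-y)\le\tfrac14|x+p_x-y-p_y|^2\le\varepsilon .
$$
Thus the maximum of the selected tangent planes $t_1,\dots,t_K$ is an $\varepsilon$-approximation. It equals $z_{K-1}+t_K$, where $z_0=0$ and $z_k=(z_{k-1}+t_k-t_{k+1})_+$. ∎

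### A.2 Proof of Theorem 2

In this subsection constants may depend on $d$ and $\mu$. Let $\nu\ge2$ be an integer and $G(y)=\nu^2f(y/\nu)$. Then $G\ge0$ and $\mu I\preceq\nabla^2G\preceq I$.

**Step 1: a convex approximant with integer data.** For $k\in\mathbb Z^d$, let $Q(k)$ be the integer part of $G(k)$. With $e_j$ the coordinate vectors, put
$$
t_k(y)=Q(k)+\sum_{j=1}^d\big(Q(k+e_j)-Q(k)\big)(y_j-k_j).
$$
Each slope differs from $\partial_jG(k)$ by at most 2. Writing $s=|y-k|$, Taylor's formula gives
$$
\tfrac\mu2s^2-2\sqrt d\,s-1\le G(y)-t_k(y)\le\tfrac12s^2+2\sqrt d\,s+1 .
$$
Hence the convex function $\widehat G=\sup_kt_k$ satisfies $|\widehat G-G|\le C$. Moreover, the supremum is attained at some $k$ with $|k-y|\le C$. It remains to compute $\widehat G$ exactly on $[-\nu,\nu]^d$ with $\mathcal O(\nu^{d/2})$ weights. We then use $\widehat G(\nu x)/\nu^2$ with $\nu\asymp\varepsilon^{-1/2}$.

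**Step 2: storing the data.** We use the identities
$$
\mathbf 1\{t\ge s\}=(t-s+1)_+-(t-s)_+\quad(t,s\in\mathbb Z),
$$
$$
bt=(t-K(1-b))_+\quad(b\in\{0,1\},\ 0\le t\le K).
$$
A Boolean gate therefore costs $\mathcal O(1)$ weights. Splitting an $s$-bit integer into bits by successive comparisons costs $\mathcal O(s)$. Multiplying it by a bounded real number also costs $\mathcal O(s)$.

Only the values of $Q$ on a box of side $\mathcal O(\nu)$ are needed. Cut each lattice line in direction $e_1$ into runs of $\lceil\log_2\nu\rceil$ points. The second differences of $Q$ along a run are integers of absolute value at most 3. The first two values and these differences describe the run by a record of $\mathcal O(\log\nu)$ bits.

There are $\mathcal O(\nu^d/\log\nu)$ records. Pad them to equal length and concatenate them into $\mathcal O(\nu^{d/2})$ integers of $\mathcal O(\nu^{d/2})$ bits each.

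Given $k$, a Boolean circuit of size polylogarithmic in $\nu$ finds the address of its record. The network selects the right integer by a weighted sum of indicators, splits it into bits, and selects the record by AND gates. This takes $\mathcal O(\nu^{d/2})$ weights. A second polylogarithmic circuit recovers the bits of $Q(k)$.

**Step 3: exact evaluation.** For $\pi\in\{0,1\}^d$, let $Y_\pi$ be the set of $y\in[-\nu,\nu]^d$ within sup-norm distance $3/4$ of a point $c\in2\mathbb Z^d+\pi$. On $Y_\pi$, binary search finds $c$ with $\mathcal O(\log\nu)$ weights, since each comparison with a midpoint has margin $1/4$.

By Step 1, $\widehat G(y)$ is the maximum of $t_k(y)$ over boundedly many $k$ near $c$. Step 2 thus gives a network $E_\pi$ with $\mathcal O(\nu^{d/2})$ weights that equals $\widehat G$ on $Y_\pi$. Next let
$$
P_\pi(y)=\sum_j\big(\operatorname{dist}(y_j,2\mathbb Z+\pi_j)-\tfrac12\big)_+ .
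$$
Composed tent maps compute $P_\pi$ on the cube with $\mathcal O(\log\nu)$ weights.

Outside $Y_\pi$ we have $P_\pi\ge1/4$. Since $E_\pi$ is bounded on the cube, $E_\pi-KP_\pi\le\widehat G$ there for large $K$. Every $y$ in the cube has some $\pi$ with $P_\pi(y)=0$, and then $y\in Y_\pi$. Therefore $\max_\pi(E_\pi-KP_\pi)=\widehat G$ on the cube.

**Step 4: optimality.** Fix a smooth $\chi$ supported in $\mathbb B_{1/2}$ with $\chi(0)>0$ and $\|\nabla^2\chi\|_{\rm op}\le1/4$. For every choice of signs,
$$
\tfrac38|x|^2+\nu^{-2}\sum_{k\in\mathbb Z^d\setminus\{0\}}\pm\chi(\nu x-k)\ \in\ \mathcal S_\mu .
$$
If $\varepsilon<\chi(0)\nu^{-2}$, networks that $\varepsilon$-approximate all these functions pseudo-shatter $s\gtrsim\nu^d$ points.

A ReLU architecture with at most $W$ weights has pseudo-dimension at most $V=CW^2$ (Goldberg and Jerrum, 1995). There are $W^{\mathcal O(W)}$ such architectures. If $s\ge V$, Sauer's lemma gives $2^s\le W^{\mathcal O(W)}(es/V)^V$. Hence $s=\mathcal O(W^2)$ in all cases, and $W\gtrsim\varepsilon^{-d/4}$. ∎

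## Appendix B. Corner Analysis

In this appendix, convex functions are finite on all of $\mathbb R^d$. A *site* is a point of $32\mathbb Z^d$.

### B.1 The corner functional

The simplex $\Delta$ is the union of the simplices $\Delta_i=\operatorname{conv}(\{0\}\cup\{v_j:j\ne i\})$. The centroid of $\Delta_i$ is $w_i=-v_i/(d+1)$. For a site $a$, define
$$
m_a(\varphi)=\frac1{d+1}\sum_j\varphi(a+v_j)-\varphi(a),
$$
$$
D_{a,i}(\varphi)=\frac1{d+1}\Big(\varphi(a)+\sum_{j\ne i}\varphi(a+v_j)\Big)-\varphi(a+w_i).
$$
These functionals are linear, vanish on affine functions and are nonnegative on convex functions. With $\eta=1/(200d^2)$, put
$$
\begin{aligned}
\Lambda_a(\varphi)&=\eta\,m_a(\varphi)-\sum_iD_{a,i}(\varphi)\\
&=\sum_i\varphi(a+w_i)-(1+\eta)\varphi(a)-\frac{d-\eta}{d+1}\sum_j\varphi(a+v_j).
\end{aligned}
$$
The second expression shows that
$$
|\Lambda_a(\varphi)|\le3d\sup_{a+\Delta}|\varphi|, \tag{4}
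$$
$$
\Lambda_a(\varphi)\le0\quad\text{if }\varphi\ge0\text{ and }\varphi(a+w_i)=0\text{ for all }i. \tag{5}
$$

We say that a convex function $\varphi$ has a *corner* at $a$ if $\Lambda_a(\varphi)>0$. Its *mass* is $m_a(\varphi)$, which is then positive.

**Lemma 8.** *Suppose $\varphi$ has a corner of mass $m$ at $a$.*

1. *For any $p_j\in\partial\varphi(a+w_j)$ and all $j,k$,*
$$|p_j-p_k-md(v_k-v_j)|\le m/100 .$$
2. *There is $q\in\mathbb R^d$ with the following property. Whenever $|p-q|\le m/2$, the function $\varphi(x)-p\cdot x$ attains its minimum over $\mathbb R^d$, and all minimizers lie in $a+\Delta$.*

**Proof.** Take $a=0$ and write $D_i=D_{0,i}(\varphi)$, so that $\sum_iD_i<\eta m$. The numbers $\varphi(v_j)-\varphi(0)-m$ sum to zero, so they equal $q\cdot v_j$ for some $q$. The affine function that agrees with $\varphi$ at the vertices of $\Delta_i$ is
$$
h_i(y)=\varphi(0)+(q-mdv_i)\cdot y .
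$$
Let $t_i(y)=\varphi(w_i)+p_i\cdot(y-w_i)\le\varphi(y)$. The values of $h_i-t_i$ at the vertices of $\Delta_i$ are nonnegative, and their sum is $(d+1)D_i$.

The barycentric coordinates of $\Delta_i$ are $1+dv_i\cdot y$ and $\frac d{d+1}(v_j-v_i)\cdot y$ for $j\ne i$. Their gradients have norm at most $d$. Hence
$$
|q-mdv_i-p_i|\le d(d+1)D_i .
$$
Part 1 follows because $d(d+1)\eta\le1/100$.

We also have $\varphi\ge t_i\ge h_i-(d+1)D_i$ on $\Delta_i$. On the facet of $\Delta$ opposite to $v_i$, we have $-dv_i\cdot y=1$. Therefore
$$
\varphi(y)\ge\varphi(0)+q\cdot y+0.99m\quad\text{on the boundary of }\Delta .
$$
If $|p-q|\le m/2$, then $\varphi(y)-p\cdot y>\varphi(0)$ on that boundary. By convexity the same holds outside $\Delta$, which proves part 2. ∎

A corner of mass $m$ at $a$ is *flat of type $i$* if some $p_i\in\partial\varphi(a+w_i)$ has $|p_i|\le m/10$.

**Lemma 9.** *Suppose $\varphi$ has flat corners of the same type $i$ at distinct sites $a$ and $b$. Then their masses differ by a factor of at least 7. Moreover, $a+w_i$ and $b+w_i$ are not both minimizers of $\varphi$.*

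**Proof.** Let $m,m'$ be the masses. Choose $p_j\in\partial\varphi(a+w_j)$ and $p_j'\in\partial\varphi(b+w_j)$ with $|p_i|\le m/10$ and $|p_i'|\le m'/10$. Lemma 8 gives
$$
|p_j-md(v_i-v_j)|\le m/8,\qquad|p_j|\le2dm,
$$
and likewise at $b$. Put $e=b-a$ and
$$
s=\max_j\,d(v_i-v_j)\cdot e\ge0,\qquad s'=\max_k\,d(v_k-v_i)\cdot e\ge0 .
$$
Let $j^*$ and $k^*$ attain these maxima. Since $\Delta\supseteq\mathbb B_{1/d}$, we have $s+s'\ge2|e|$.

Write $e_{jk}=e+w_k-w_j$. Using $|w_k-w_j|\le2/d$ and $|e|\ge32$, we obtain for all $j,k$
$$
p_{j^*}\cdot e_{j^*k}\ge m\,(s-|e|/4),\qquad p'_{k^*}\cdot e_{jk^*}\le m'(|e|/4-s').
$$
Monotonicity of subgradients says that $p_j\cdot e_{jk}\le p_k'\cdot e_{jk}$. The pair $(j^*,k^*)$ gives
$$
2|e|\min\{m,m'\}\le ms+m's'\le(m+m')|e|/4,
$$
which is the first claim.

If both points are minimizers, we may take $p_i=p_i'=0$. The pairs $(j^*,i)$ and $(i,k^*)$ then give $s\le|e|/4$ and $s'\le|e|/4$. This contradicts $s+s'\ge2|e|$. ∎

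### B.2 The effect of an activation

Call a site $a$ *active* for $g$ if $g(a+w_i)\ge0$ for all $i$.

**Lemma 10.** *Let $g$ be convex. At every active site, $\Lambda_a(g_+)\le\Lambda_a(g)$. The function $g_+$ has corners at no more than $d+1$ inactive sites.*

**Proof.** The first claim is (5) applied to $g_+-g$. At an inactive site, some $a+w_i$ minimizes $g_+$, so a corner there is flat of type $i$. By Lemma 9, each $i$ occurs in this way for at most one corner. ∎

**Lemma 11.** *Let $z=\sigma\circ g$, where $g$ is convex and $\sigma$ is convex and nondecreasing. Fix a site $a$, and let $\alpha$ be the right derivative of $\sigma$ at $t_0=\min_jg(a+w_j)$. There is a convex function $\psi$ such that*
$$
\Lambda_a(z)\le\alpha\Lambda_a(g)+\Lambda_a(\psi),\qquad\Lambda_a(\psi)\le m_a(z).
$$
*If both $z$ and $\psi$ have a corner at $a$, then the corner of $z$ is flat.*

**Proof.** The function $\sigma(t)-\sigma(t_0)-\alpha(t-t_0)$ is nonnegative. Write it as $\sigma^++\sigma^-$, where $\sigma^+$ vanishes for $t\le t_0$ and $\sigma^-$ vanishes for $t\ge t_0$. Both $\sigma^+$ and $\sigma-\sigma^+$ are convex and nondecreasing.

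Put $\psi=\sigma^+\circ g$. By (5), $\Lambda_a(\sigma^-\circ g)\le0$, which gives the first inequality. Since $\psi$ and $z-\psi$ are convex, $\Lambda_a(\psi)\le m_a(\psi)\le m_a(z)$.

Now suppose $z$ and $\psi$ have corners of masses $m$ and $\tilde m$. Let $i$ satisfy $g(a+w_i)=t_0$. Choose $\zeta_j\in\partial g(a+w_j)$, and let $\beta_j\ge\alpha$ be the right derivative of $\sigma$ at $g(a+w_j)$. Then
$$
p_j=\beta_j\zeta_j\in\partial z(a+w_j),\qquad\tilde p_j=(\beta_j-\alpha)\zeta_j\in\partial\psi(a+w_j),\qquad\tilde p_i=0 .
$$

For $j\ne i$, let $\Pi_j$ be the orthogonal projection onto $(v_i-v_j)^\perp$. Lemma 8 applied to $\psi$ gives $|\Pi_j\tilde p_j|\le\tilde m/100$ and $|\tilde p_j|\ge d\tilde m>0$. Since $p_j$ is a multiple of $\tilde p_j$,
$$
|\Pi_jp_j|\le|p_j|/(100d).
$$
Lemma 8 applied to $z$ gives $|\Pi_j(p_j-p_i)|\le m/100$ and $|p_j|\le|p_i|+2dm$. Together these imply
$$
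|\Pi_jp_i|\le\frac{3m}{100}+\frac{|p_i|}{200}\qquad(j\ne i).
$$

As $d\ge2$, there are two indices $j\ne i$. The corresponding edges $v_i-v_j$ meet at $60^\circ$, so $|\Pi_jp_i|\ge|p_i|/2$ for one of them. It follows that $|p_i|\le6m/99<m/10$. ∎

## Appendix C. Size and Depth Analysis

Put
$$
\lambda=3d\varepsilon_0=\frac1{800d^3},\qquad r=\frac R{10d},\qquad\mathcal A=32\{0,\dots,\lceil n\rceil-1\}^d,\qquad M=|\mathcal A| .
$$
Then $n^d\le M\le(2n)^d$, and $a+\Delta\subset\mathbb B_r$ for all $a\in\mathcal A$. By Lemma 13 in Appendix D, it suffices to bound the size and depth of an ICNN $\Phi$ satisfying
$$
|\Phi|\le R^2\ \text{ on }\mathbb B_R,\qquad\Lambda_a(\Phi)\ge\lambda\ \text{ for all }a\in\mathcal A. \tag{6}
$$

### C.1 Proof of Theorem 4

**ReLU activations.** Let $a\in\mathcal A$. Since $\Lambda_a(\Phi)>0$ and the output weights are nonnegative, some neuron has a corner at $a$. Let $u$ be the first such neuron. Then $\Lambda_a(g_u)\le0<\Lambda_a(z_u)$, so $a$ is inactive for $g_u$ by Lemma 10. By the same lemma, each neuron is chosen for at most $d+1$ sites. Hence $U\ge M/(d+1)$.

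**Arbitrary activations.** We may assume $U\le M$. We assign to each site a neuron that has a flat corner there, with mass not much smaller than its mass at any other site.

*Step 1: choosing a neuron.* Fix $a\in\mathcal A$, and let $\alpha_u,\psi_u$ be given by Lemma 11 for $z_u=\sigma_u\circ g_u$. Define by backward recursion
$$
\omega_k=c_k+\sum_{u>k}\omega_u\alpha_uc_{uk}\ge0 .
$$
For any real numbers $y_1,\dots,y_U$,
$$
\sum_kc_ky_k=\sum_u\omega_u\Big(y_u-\alpha_u\sum_{k<u}c_{uk}y_k\Big). \tag{7}
$$
Take $y_u=\Lambda_a(z_u)_+$. The left side is at least $\Lambda_a(\Phi)\ge\lambda$. The bracket on the right is nonpositive if $y_u=0$. Otherwise it is at most $\Lambda_a(\psi_u)$, by Lemma 11.

Hence some $u$ has $\Lambda_a(z_u)>0$ and $\omega_u\Lambda_a(\psi_u)\ge\lambda/M$. Assign this neuron to $a$. By Lemma 11, $z_u$ has a flat corner at $a$, and
$$
\omega_u\,m_a(z_u)\ge\lambda/M. \tag{8}
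$$

*Step 2: bounding its other masses.* Let $x_0=a+w_0$, and let $\beta_k\ge\alpha_k$ be the right derivative of $\sigma_k$ at $g_k(x_0)$. The chain rule with these slopes gives a supporting plane at $x_0$ for each $z_k$ and for $\Phi$. Subtracting these planes yields nonnegative convex functions $E_k$ and $E$ with
$$
E=\sum_kc_kE_k,\qquad E_k\ge\beta_k\sum_{j<k}c_{kj}E_j\ge\alpha_k\sum_{j<k}c_{kj}E_j .
$$
Apply (7) with $y_k=E_k(x)$ for $k\ge u$ and $y_k=0$ for $k<u$. Every bracket is nonnegative, and the one with index $u$ equals $E_u(x)$. Therefore $\omega_uE_u\le E$.

By (6), subgradients of $\Phi$ on $\mathbb B_r$ have norm at most $2R^2/(R-r)\le4R$. So $E\le16Rr\le R^2$ on $\mathbb B_r$. For every $b\in\mathcal A$ this gives
$$
\omega_u\,m_b(z_u)=m_b(\omega_uE_u)\le R^2 .
$$
Combining this with (8), and writing $X=R^2M/\lambda$, we obtain
$$
m_a(z_u)\ge X^{-1}\max_{b\in\mathcal A}m_b(z_u).
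$$

*Step 3: counting.* Consider the sites assigned to one neuron whose flat corners have the same type. Their masses lie within a factor $X$ of one another, and any two differ by a factor of at least 7 by Lemma 9. There are thus at most $1+\log_7X\le\log(3X)$ of them. By (3),
$$
3X\le(10d)^{16}n^2(2n)^d\le\varepsilon^{-1-d/2}\le\varepsilon^{-d}.
$$
Summing over types and neurons gives $M\le U(d+1)\,d\log(1/\varepsilon)$. ∎

### C.2 Auxiliary lemma

To allow unlimited width, we compare the corners of a function with its total curvature. For convex $z$, let $h_z$ be the affine function that agrees with $z$ at $Rv_0,\dots,Rv_d$, and put $J_z=h_z-z$. For nonempty $A\subseteq\mathcal A$, define
$$
\Lambda_A(z)=\sum_{a\in A}\Lambda_a(z),\qquad N_A(z)=|A|^{-3/4}\sum_{a\in A}J_z(a+w_0).
$$
Both are linear in $z$ and vanish on affine functions. We set both to zero when $A$ is empty.

**Lemma 12.** *Let $z$ be convex, let $A'\subseteq A\subseteq\mathcal A$ with $A$ nonempty, and put $\gamma=\eta/(3r)$. Then:*

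1. $0\le0.9|A|^{1/4}J_z(0)\le N_A(z)\le1.1|A|^{1/4}J_z(0)$;
2. $N_{A'}(z)\le N_A(z)$;
3. $\Lambda_{A'}(z)\le\gamma\,|A'|^{1-1/d}|A|^{-1/4}N_A(z)$.

**Proof.** The function $J_z$ is concave, and it is nonnegative on $R\Delta\supseteq\mathbb B_{10r}$. Restricting it to lines through the origin gives
$$
0.9J_z(0)\le J_z(x)\le1.1J_z(0)\qquad(x\in\mathbb B_r).
$$
This proves part 1.

For part 2, assume $A'$ is nonempty and put $t=|A|/|A'|$. Each value $J_z(a+w_0)$ is at least $3/4$ times any other. So the sum over $A$ is at least $1+\frac34(t-1)\ge t^{3/4}$ times the sum over $A'$.

For part 3 we use Alexandrov's method of comparing volumes of gradient images. Let $x\in\mathbb B_r$ and $p\in\partial z(x)$. Moving a distance $9r$ from $x$ in the direction $p-\nabla h_z$ and using $J_z\ge0$, we find
$$
|p-\nabla h_z|\le\frac{J_z(x)}{9r}\le\frac{J_z(0)}{8r}.
$$
By part 2 of Lemma 8, a corner at $a\in\mathcal A$ provides a ball of radius $m_a(z)/2$ consisting of such subgradients. The balls of different corners are disjoint, because the simplices $a+\Delta$ are disjoint. Hence
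$$
\sum_{a\in\mathcal A:\ \Lambda_a(z)>0}m_a(z)^d\le\Big(\frac{J_z(0)}{4r}\Big)^d .
$$
Since $\Lambda_a(z)\le\eta\,m_a(z)$, Hölder's inequality gives $\Lambda_{A'}(z)\le\eta|A'|^{1-1/d}J_z(0)/(4r)$. Part 1 completes the proof. ∎

### C.3 Proof of Theorem 5

**Step 1: reduction to ReLU.** Let $\mathcal K_0$ be the set of affine functions. Let $\mathcal K_{l+1}$ consist of the finite nonnegative combinations of functions $g$ and $g_+$ with $g\in\mathcal K_l$.

The quantities $\Lambda_a(\Phi)$, $N_A(\Phi)$ and $J_\Phi(0)$ involve only finitely many inputs. On the finitely many values that $g_u$ takes at these inputs, $\sigma_u$ agrees with its piecewise linear interpolant. This interpolant is a constant plus a nonnegative combination of functions $(t-s)_+$. Replacing each activation in this way changes none of these quantities. We may therefore assume that
$$
\Phi\in\mathcal K_L,\qquad\Lambda_{\mathcal A}(\Phi)\ge\lambda M,\qquad J_\Phi(0)\le2R^2 .
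$$
In particular $L\ge1$.

**Step 2: an inequality preserved by layers.** Put $k=((d+1)L)^{d/(d-1)}$ and
$$
\kappa_l=\gamma k^{-1/4}\big(k^{1-1/d}+(d+1)l\big).
$$
We claim that
$$
\Lambda_A(z)\le\kappa_lN_A(z)\qquad\text{for all }z\in\mathcal K_l\text{ and }A\subseteq\mathcal A. \tag{9}
$$
Both sides vanish for $l=0$. The inequality is linear in $z$, and $\kappa_l$ increases with $l$. So in passing from $l$ to $l+1$, we need only treat $z=g_+$ with $g\in\mathcal K_l$ and $A$ nonempty.

If $|A|\le k$, part 3 of Lemma 12 gives
$$
\Lambda_A(z)\le\gamma|A|^{3/4-1/d}N_A(z)\le\kappa_0N_A(z).
$$

Suppose $|A|>k$, and let $A'$ be the set of sites in $A$ that are active for $g$. By Lemma 10, $z$ has at most $d+1$ corners in $A\setminus A'$. Applying part 3 of Lemma 12 to the set of these corners,
$$
\Lambda_{A\setminus A'}(z)\le\gamma(d+1)k^{-1/4}N_A(z).
$$
Next, $z\ge g$ implies $h_z\ge h_g$ on $R\Delta$, while $z(a+w_0)=g(a+w_0)$ for $a\in A'$. Thus $N_{A'}(g)\le N_{A'}(z)$. Lemma 10, the induction hypothesis and part 2 of Lemma 12 now give
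$$
\Lambda_{A'}(z)\le\Lambda_{A'}(g)\le\kappa_lN_{A'}(g)\le\kappa_lN_{A'}(z)\le\kappa_lN_A(z).
$$
Adding the last two displays proves (9) for $l+1$.

**Step 3: conclusion.** By the choice of $k$, we have $\kappa_L=2\gamma k^{3/4-1/d}$. Apply (9) to $\Phi$ and $\mathcal A$, and use part 1 of Lemma 12:
$$
\lambda M\le4.4\,\gamma R^2M^{1/4}k^{3/4-1/d}.
$$
Since $\eta/\lambda=4d$ and $R^2/r=(10d)^4n$,
$$
4.4\,\gamma R^2/\lambda\le(10d)^5n\le(10d)^5M^{1/d}.
$$
Therefore $(M/k)^{3/4-1/d}\le(10d)^5$. The exponent is at least $1/4$, so $k\ge(10d)^{-20}M$. Finally,
$$
L=\frac{k^{1-1/d}}{d+1}\ge(10d)^{-21}n^{d-1}.\qquad∎
$$

## Appendix D. Properties of the Target Functions

Since $T(t)=\frac12t^2-\frac12\operatorname{dist}(t,32\mathbb Z)^2$, we can write
$$
F(x)=\tfrac12|x|^2+P(x),\qquad P(x)=\tfrac12-\tfrac12\min_i\operatorname{dist}(x+v_i,32\mathbb Z^d)^2 .
$$
All distances here are at most $16\sqrt d$. So $|P|\le128d$, and $P$ is $16\sqrt d$-Lipschitz. With $P_\tau(x)=\mathbb EP(x+\tau\xi)$, we have
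$$
H(x)=\tfrac12(1+\varepsilon_0)|x|^2+P_\tau(x),\qquad|P_\tau-P|\le16d\tau=\varepsilon_0. \tag{10}
$$

### D.1 Proof of Lemma 3

The function $F$ is convex by (2), so $\nabla^2H\succeq\varepsilon_0I$. For a unit vector $e$, Gaussian integration by parts gives
$$
|\partial_e^2P_\tau(x)|=\tau^{-1}\big|\mathbb E[(e\cdot\xi)\,\partial_eP(x+\tau\xi)]\big|\le256d^{3/2}/\varepsilon_0 .
$$
Hence $\nabla^2H\preceq(300d^2/\varepsilon_0)I\preceq KI$, where $K=(10d)^{10}\varepsilon_0$. By (3), $\varepsilon R^2/\varepsilon_0=1/K$. It follows that
$$
(10d)^{-10}I\preceq\nabla^2H_\varepsilon\preceq I .
$$
The Lipschitz constant of $F_\varepsilon$ on $\mathbb B_1$ is at most $(\varepsilon/\varepsilon_0)R(R+16\sqrt d)\le2/K\le1$.

On $[-R-1,R+1]$, the function $T$ is an affine function plus a nonnegative combination of $\mathcal O(R)$ ReLUs. Substituting this into (2) gives the first representation.

The function $T$ is also the piecewise linear interpolant of $t^2/2-128$ at the knots $16+32\mathbb Z$. The interpolant of a quadratic on $2^s$ equal intervals is computed by a ReLU network with $\mathcal O(s)$ weights (Yarotsky, 2017, proof of Proposition 2). Formula (2) uses $d(d+1)$ copies of $T$ and $d$ pairwise maxima, which gives the second representation. ∎

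### D.2 Corners of an approximant

**Lemma 13.** *If an ICNN $\varepsilon$-approximates $F_\varepsilon$ or $H_\varepsilon$, then some ICNN $\Phi$ with the same number of neurons, depth and activations satisfies (6).*

**Proof.** Rescale the input and the output, and add an affine function if needed. This gives an ICNN $\Phi$ within $\varepsilon_0$ of $F$ or of $H$ on $\mathbb B_R$. On this ball,
$$
|\Phi|\le\tfrac12(1+\varepsilon_0)R^2+128d+\varepsilon_0\le R^2 .
$$

Let $a$ be a site and $|y|\le1$. The lattice point nearest to $a+y+v_i$ is $a$, so
$$
F(a+y)=\tfrac12|a|^2+a\cdot y+\max_i(-v_i\cdot y).
$$
On $\Delta_i$ the maximum is attained by the index $i$, and at each $v_j$ it equals $1/d$. Thus $D_{a,i}(F)=0$ and $m_a(F)=1/d$, which gives $\Lambda_a(F)=\eta/d=4\lambda$.

By (10), $H-F$ is an affine function plus $\frac12\varepsilon_0|x-a|^2+P_\tau-P$. So (4) gives $\Lambda_a(H)\ge4\lambda-\frac32\lambda$. By (4) again, passing from $F$ or $H$ to $\Phi$ loses at most $3d\varepsilon_0=\lambda$ at each $a\in\mathcal A$. ∎
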